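\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\SISI}{\textsf{SISI}}
\newcommand{\Cover}{\textsf{Cover}}

\title{Multiple Infection Sources Identification:\\ A Short Proof of the Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How well can a sampling algorithm explain an outbreak when it decides from its own samples when to stop? Nguyen, Ghosh, Mayo and Dinh (2016) state that their algorithm \SISI{} finds, with probability at least $1-\delta$, sources whose expected symmetric difference from the observed infection is within a factor $\frac{2}{(1-\epsilon)^2}\Delta$ of the optimum. Here $\Delta$ bounds the number of infected nodes that can infect a single node.

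We give a short, self-contained proof, with the same stopping threshold, ratio and confidence. It compares the error count of each candidate directly with that of an optimal solution, through one random walk. The objective is never estimated, and the number of samples is never bounded.
\end{abstract}

\section{Introduction}

After a rumor or a virus has spread through a network, one would like to know where it started. Nguyen, Ghosh, Mayo and Dinh~\cite{NGMD} look for a set of sources, of any size, whose cascade is closest to the observed one. Their algorithm \SISI{} draws random reverse reachable (RR) sets and solves a covering problem on them. It doubles the sample until its solution makes at least $\Lambda$ errors on it. Their main result \cite[Theorem~3]{NGMD} is the approximation ratio $\frac{2}{(1-\epsilon)^2}\Delta$.

A proof of this result faces two obstacles.
\begin{itemize}
\item The \emph{random stopping time}. The solution, the sample size and the final value of $\epsilon$ all depend on the samples.
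\item The \emph{covering loss}. A covering constraint involves up to $\Delta+1$ variables, and the covering step can lose more than a factor $\Delta$ (Section~\ref{sec:end}).
\end{itemize}
The argument in \cite{NGMD} introduces an ideal sample size $T^*$ and proves two-sided estimates of the objective at that size. A second probabilistic lemma says that \SISI{} runs past $T^*$. These are combined with a cited covering theorem, and a quadratic inequality is solved.

Our contributions are the following.
\begin{itemize}
\item We replace both probabilistic lemmas by a single one-sided inequality, proved by induction (Lemma~\ref{lem:walk}). It holds at all times at once, so $T^*$ disappears and the last step becomes linear.
\item We prove the covering ratio $\Delta+1$ by a direct count (Lemma~\ref{lem:cover}) and show that it suffices for the stated guarantee (Theorem~\ref{thm:main}). The proof relies on no result of \cite{NGMD} and on no outside concentration or covering theorem.
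\end{itemize}

\textbf{Related works.} The symmetric-difference objective goes back to Lappas et al.~\cite{LTGM}. RR sets and the identity behind Lemma~\ref{lem:rr} are due to Borgs et al.~\cite{BBCL}, and were adapted to this problem in \cite{NGMD}. The problem on the samples is Miettinen's positive--negative partial set cover~\cite{Mie}. The covering algorithm is that of Koufogiannakis and Young~\cite{KY}. Lemma~\ref{lem:cover} specializes their charging argument, which descends from Bar-Yehuda and Even~\cite{BE}.

The stopping rule follows Dagum et al.~\cite{DKLR}. In the analysis of \cite{NGMD}, $T^*$ depends on the random output, and tail bounds for a fixed sample size are used at a random one. Chen~\cite{Chen} pointed out a gap of the latter kind for the influence maximization algorithm IMM. We know of no later proof of the guarantee for \SISI{}.

Our probabilistic tool is classical. The induction in Lemma~\ref{lem:walk} is the textbook proof of Lundberg's ruin inequality~\cite{AA}, a case of Ville's inequality~\cite{Ville}; see Howard et al.~\cite{HRMS} for time-uniform bounds in general. Comparing a risk with a multiple of the best risk is familiar from nonexact oracle inequalities~\cite{LM}. What we add is the choice of the walk and its use with the stopping rule of \SISI{}.

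\textbf{Organization.} Section~\ref{sec:model} fixes the model. Section~\ref{sec:alg} describes \SISI{} and analyzes its sampling and covering steps. Section~\ref{sec:analysis} proves the guarantee, and Section~\ref{sec:end} closes with remarks.

\section{Models and Problem Definition}\label{sec:model}

We are given a directed graph $G=(V,E)$ with $n$ nodes, a set $V_I\subseteq V$ of $k$ infected nodes, and a duration $\tau$, possibly infinite.

\begin{table}[ht]
\centering\small
\caption{Table of Notations}
\begin{tabular}{ll}
\toprule
Notation & Description\\
\midrule
$D(S)$ & Size of the symmetric difference of $V_I$ and the cascade from $S$\\
$S^*$, $OPT$ & A fixed optimal solution and its value\\
$\mu(S)$ & Probability that $S$ errs on a random RR set\\
$N(S)$, $N_t(S)$ & Errors of $S$ on a collection $\R$, and on the first $t$ samples\\
$\Delta$ & Largest size of a sampled RR set\\
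$\epsilon_0$, $\epsilon$ & Input accuracy, and its value after \SISI{} lowers it\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Infection Model}

In the Susceptible-Infected (SI) model, an infected node makes one attempt per time step on each out-neighbor. Attempts succeed independently with probability $\beta\in(0,1]$. Give each edge a \emph{delay}, the number of attempts up to its first success. Write $u\leadsto v$ if some path from $u$ to $v$ has finite total delay at most $\tau$; in particular $v\leadsto v$. The cascade from $S$ is then
\[
V(S)=\{v: u\leadsto v\text{ for some }u\in S\}.
\]
We use nothing else about the model. The Independent Cascade and Linear Threshold models also have this form, with delay $1$ on live edges and $\infty$ on the others~\cite{KKT}.

\subsection{Problem Formulation}

\begin{definition}[\cite{NGMD}]
Let $D(S)=|V_I\setminus V(S)|+|V(S)\setminus V_I|$. The Infection Sources Identification problem is to minimize $\E[D(S)]$ over $S\subseteq V_I$.
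\end{definition}

Fix a minimizer $S^*$ and put $OPT=\E[D(S^*)]$. As in \cite[Section~4.1]{NGMD}, we assume $OPT>0$.

\section{Sampling-based SISI Algorithm}\label{sec:alg}

\textbf{Outline.} Sampling turns the objective into an error probability (Subsection~\ref{sub:rr}). Covering approximately minimizes the number of errors on the sample (Subsection~\ref{sub:cover}). \SISI{} alternates the two (Subsection~\ref{sub:sisi}).

\subsection{Truncated Reverse Infection Sampling}\label{sub:rr}

\begin{definition}
Draw the delays and, independently, a uniform root $v\in V$. The resulting \emph{RR set} is $R=\{u\in V_I:u\leadsto v\}$. It is \emph{blue} if $v\in V_I$ and \emph{red} otherwise. A set $S\subseteq V_I$ \emph{errs} on $R$ if $R$ is blue and disjoint from $S$, or red and meets $S$.
\end{definition}

This is the reverse cascade from $v$, truncated to $V_I$, of \cite[Section~3.1]{NGMD}. A blue set contains its root, so no set errs on an empty RR set.

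\begin{lemma}\label{lem:rr}
The probability that $S\subseteq V_I$ errs on a random RR set is $\mu(S)=\E[D(S)]/n$.
\end{lemma}

\begin{proof}
Fix the delays. Then $S$ meets $R$ exactly when $v\in V(S)$. So $S$ errs for exactly $D(S)$ of the $n$ roots. Now average over the delays.
\end{proof}

\subsection{Submodular-cost Covering}\label{sub:cover}

Let $\R$ be a finite collection of RR sets, counted with multiplicity, and let $N(S)$ be the number on which $S$ errs. For $x\in[0,1]^{V_I}$, the \emph{level} of a red set is $x(R)=\max_{u\in R}x_u$, with $x(\emptyset)=0$. Put
\[
f=\sum_{R\text{ red}}x(R),\qquad r_u=\sum_{R\text{ red},\ R\ni u}\bigl(1-x(R)\bigr).
\]
Raising $x_u$ to $1$ would increase $f$ by $r_u$.

\begin{algorithm}[ht]
\caption{\Cover{}$(\R)$}\label{alg:cover}
$x\leftarrow 0$\;
\ForEach{blue set $B\in\R$}{
  $\theta_B\leftarrow\min\{1,\ \min_{u\in B}r_u\}$\;
  \ForEach{$u\in B$}{
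    raise $x_u$ to the largest value in $[0,1]$ that increases $f$ by at most $\theta_B$\;
  }
}
\Return $\hat S=\{u:x_u=1\}$\;
\end{algorithm}

Algorithm~\ref{alg:cover} is the covering step as described in the text of \cite[Section~3.2]{NGMD}, following \cite{KY}. We omit the slack variable of $B$, which only records $\theta_B$. The pseudocode in \cite{NGMD} gives a closed formula for the raise that does not always agree with that description; see Section~\ref{sec:end}.

\begin{lemma}\label{lem:cover}
If every set in $\R$ has size at most $\Delta$, then $N(\hat S)\le(\Delta+1)N(S)$ for all $S\subseteq V_I$.
\end{lemma}

\begin{proof}
Let $\Theta=\sum_B\theta_B$. We show that $N(\hat S)\le(\Delta+1)\Theta$ and $\Theta\le N(S)$.

Processing $B$ adds at most $\Delta\theta_B$ to $f$. Red sets that meet $\hat S$ end at level $1$, so there are at most $\Delta\Theta$ of them. If $\theta_B<1$, then some $u\in B$ has $r_u=\theta_B$. Since $r_u$ never increases, this $x_u$ is raised to $1$. Hence every blue set disjoint from $\hat S$ has $\theta_B=1$, and there are at most $\Theta$ of them. This gives the first inequality.

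For the second, suppose $B$ contains a node $u\in S$. While $B$ is processed, the total level of the red sets containing $u$ grows by at least $\theta_B$. Indeed, if $x_u$ stops below $1$, its own raise adds exactly $\theta_B$. Otherwise all these sets reach level $1$, and the gain is the value of $r_u$ in Line~3, which is at least $\theta_B$. These red sets all meet $S$, and a level only rises, from $0$ to at most $1$. So the sum of $\theta_B$ over the blue sets meeting $S$ is at most the number of red sets meeting $S$. Each blue set disjoint from $S$ contributes at most $1$ to $\Theta$. Thus $\Theta\le N(S)$.
\end{proof}

\subsection{SISI Approximation Algorithm}\label{sub:sisi}

Algorithm~\ref{alg:sisi} restates \cite[Algorithm~3]{NGMD}. Its threshold is
\[
\Lambda(\epsilon)=\frac{2c(1+\epsilon)}{\epsilon^2}\Bigl(\ln\frac2\delta+k\ln2+1\Bigr),\qquad c=2(e-2).
\]

\begin{algorithm}[ht]
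\caption{\SISI{}, with parameters $\epsilon_0,\delta\in(0,1)$}\label{alg:sisi}
$\epsilon\leftarrow\epsilon_0$,\quad $T\leftarrow\lceil\Lambda(\epsilon)\rceil$,\quad $\R\leftarrow\emptyset$\;
\Repeat{$N(\hat S)\ge\Lambda(\epsilon)$}{
  add $T$ independent RR sets to $\R$\;
  $\hat S\leftarrow\Cover(\R)$,\quad $T\leftarrow|\R|$\;
  $\Delta\leftarrow\max_{R\in\R}|R|$,\quad $\epsilon\leftarrow\min\{\epsilon,\ 1/(\Delta+1)\}$\;
}
delete nodes from $\hat S$ while this improves the objective, and return the result\;
\end{algorithm}

The last line may use either the sample objective $N$ or the exact objective; the proof covers both. We need only one property of the threshold:
\begin{equation}\label{eq:threshold}
\Lambda(\epsilon)\ge\frac{2\ell}{\epsilon^2},\qquad\text{where }\ell=\ln\frac{k2^k}{\delta}.
\end{equation}
It holds because $c>1.4$ gives $c(k\ln2+1)\ge k\ln 2+k/4+1\ge k\ln2+\ln k$.

\section{Algorithm Analysis}\label{sec:analysis}

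Regard the samples as a prefix of an infinite i.i.d.\ sequence of RR sets, and let $N_t(S)$ count the errors of $S$ on the first $t$. We first show that $S^*$ is unlikely ever to make many more errors than its share, compared with a worse set $S$. We then apply this at the moment when \SISI{} stops.

\subsection{Comparison with an Optimal Solution}

\begin{lemma}\label{lem:walk}
Fix $\eta\in(0,1)$ and $S\subseteq V_I$ such that $\gamma=(1-\eta)\mu(S)/\mu(S^*)\ge1$. For every real $h$,
\[
\Pr\bigl[N_t(S^*)-N_t(S)/\gamma\ge h\text{ for some }t\ge0\bigr]\le(1-\eta)^h .
\]
\end{lemma}

\begin{proof}
Let $X$ and $Y$ indicate that $S$ and $S^*$, respectively, err on the first sample. Then $N_t(S^*)-N_t(S)/\gamma$ is a random walk with first step $Z=Y-X/\gamma$. Bernoulli's inequality gives $(1-\eta)^{1/\gamma}\le1-\eta/\gamma$, so
\[
(1-\eta)^{-Z}\le\Bigl(1+\frac{\eta Y}{1-\eta}\Bigr)\Bigl(1-\frac{\eta X}{\gamma}\Bigr)\le1+\frac{\eta Y}{1-\eta}-\frac{\eta X}{\gamma}.
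\]
By the choice of $\gamma$, the right side has mean $1$.

Let $p_t(h)$ be the probability that the walk is at least $h$ at one of the times $0,\dots,t$. We prove $p_t(h)\le(1-\eta)^h$ for all $h$ by induction on $t$. This is trivial for $h\le0$. For $h>0$ we have $p_0(h)=0$, and conditioning on the first step gives
\[
p_t(h)=\E[p_{t-1}(h-Z)]\le(1-\eta)^h\,\E[(1-\eta)^{-Z}]\le(1-\eta)^h.
\]
Let $t\to\infty$.
\end{proof}

\subsection{Approximation Guarantee}

\begin{theorem}\label{thm:main}
\SISI{} stops almost surely. Let $\Delta$ and $\epsilon$ be the final values of these variables. With probability at least $1-\delta$, the returned set $S$ satisfies
\[
\E[D(S)]\le\frac{2}{(1-\epsilon)^2}\,\Delta\cdot OPT,
\]
where the expectation is over the cascade only.
\end{theorem}

The final $\epsilon$ is at most the input $\epsilon_0$. The final $\Delta$ is at most the largest number of nodes of $V_I$ that can infect one node. The ratio increases in both, so the theorem gives \cite[Theorem~3]{NGMD} under either reading of each parameter.

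\begin{proof}
Every set has $\mu(S)\ge\mu(S^*)>0$, so $\min_SN_t(S)\to\infty$ almost surely. The threshold stays bounded because $\Delta\le k$. Hence \SISI{} stops. At that point some sample is nonempty, so $1\le\Delta\le k$, and $\epsilon=\min\{\epsilon_0,1/(\Delta+1)\}$ lies in a fixed list of at most $k$ values.

Apply Lemma~\ref{lem:walk} with $h=\ell/\eta$ to every $\eta$ in this list and every $S$ with $\gamma\ge1$. There are at most $k2^k$ such pairs, and $(1-\eta)^{\ell/\eta}\le e^{-\ell}=\delta/(k2^k)$. So with probability at least $1-\delta$,
\begin{equation}\label{eq:good}
N_t(S^*)<\frac{N_t(S)}{\gamma}+\frac{\ell}{\eta}\qquad\text{for all such pairs and all }t.
\end{equation}
Assume \eqref{eq:good}; the rest is deterministic.

Let $t$ be the final number of samples, let $\hat S$ be the last output of \Cover{}, and put $A=(\Delta+1)N_t(S^*)$. The stopping rule and Lemma~\ref{lem:cover} give
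\[
0<\Lambda(\epsilon)\le N_t(\hat S)\le A.
\]
By \eqref{eq:threshold}, it follows that $\ell/\epsilon\le\epsilon A/2$. Take any $S\subseteq V_I$ with $N_t(S)\le A$, and let $\gamma=(1-\epsilon)\mu(S)/\mu(S^*)$. If $\gamma\ge1$, then \eqref{eq:good} with $\eta=\epsilon$, divided by $A$, gives
\begin{equation}\label{eq:linear}
\frac1\gamma>\frac1{\Delta+1}-\frac\epsilon2 .
\end{equation}
If $\gamma<1$, this is obvious. Since $\Delta\ge1$ and $\epsilon\le1/(\Delta+1)$,
\[
\frac1{\Delta+1}-\frac\epsilon2=\frac{1-\epsilon}{2\Delta}+\frac{\Delta-1}{2\Delta}\Bigl(\frac1{\Delta+1}-\epsilon\Bigr)\ge\frac{1-\epsilon}{2\Delta}.
\]
By Lemma~\ref{lem:rr}, therefore,
\[
\frac{\E[D(S)]}{OPT}=\frac{\gamma}{1-\epsilon}\le\frac{2\Delta}{(1-\epsilon)^2}.
\]
This applies to $\hat S$ and to any set obtained from it by deletions that lower $N_t$. Deletions that lower the exact objective preserve the bound for $\hat S$.
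\end{proof}

\section{Discussion and Conclusion}\label{sec:end}

The guarantee of \SISI{} follows from one counting argument and one random-walk bound. The doubling schedule plays no role, so the stopping condition may be tested at any unbounded sequence of sample sizes. Inequality~\eqref{eq:linear} also gives the sharper ratio
\[
\frac{\Delta+1}{(1-\epsilon)\bigl(1-\epsilon(\Delta+1)/2\bigr)},
\]
which tends to $\Delta+1$ as $\epsilon\to0$. We have not revisited the running-time or hardness results of \cite{NGMD}. We end with two remarks on its covering step, neither of which is used in the proof.

\emph{The factor $\Delta+1$.} Theorem~2 of \cite{NGMD} states the ratio $\Delta$ for this step, which is too strong. Take four red copies each of $\{u,w\}$ and $\{v,w\}$. Process three blue copies of $\{u,v\}$ and then two of $\{w\}$. The run ends with $x_u=x_v=3/4$ and $x_w=1$. So $N(\hat S)=11$, while $N(\emptyset)=5$ and $\Delta=2$.

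\emph{The printed update.} Line~10 of \cite[Algorithm~2]{NGMD} sets $x_u=\bigl(\theta_B+\sum_{R}x(R)\bigr)/d_u$, where the sum is over the $d_u$ red sets containing $u$. This agrees with Algorithm~\ref{alg:cover} when the value is at most $1$ and at least each of those levels. Otherwise it can increase $f$ by more than $\theta_B$, contrary to the accompanying text and to \cite{KY}.

We treat this formula as a misprint and claim nothing for it, since it has no covering ratio depending on $\Delta$ alone. To see this, let $q=2^s-1$ and take $q$ red copies of $\{u_{i-1},u_i\}$ for each $1\le i\le q$. Process $q$ blue copies of $\{u_0\}$, and then $s$ copies of each of $\{u_1\},\dots,\{u_q\}$ in turn. For $0<i<q$, each copy of $\{u_i\}$ changes $r_{u_i}$ to $(r_{u_i}-1)/2$, which takes it from $q$ to $0$. All nodes are chosen, at a cost of $q^2$ errors, and no single deletion helps. The empty set makes only $q(s+1)$ errors.

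\end{document}
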